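# Computable Gambling, Computable Prediction, and Constructive Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

We compare three quantities attached to an infinite sequence $S$ over a finite alphabet.

(i) The *constructive dimension* of $S$ measures the best exponential rate at which a lower semicomputable martingale wins on $S$.

(ii) The *Kolmogorov-Loveland dimension* of $S$ measures the best rate achieved by a total computable gambler that chooses the order of its bets.

(iii) The *Kolmogorov-Loveland predictability* of $S$ is the best success ratio of a total computable predictor that chooses the order of its guesses.

Our main theorem is that the first two quantities are equal for every sequence, although the corresponding notions of randomness are now known to differ. A single randomized gambler attains the optimal rate on each sequence with probability 1. From this we determine exactly which pairs of values the predictability and the dimension can take. We then show that the main theorem has no analog for prediction. In every dimension strictly between 0 and 1 there is a binary sequence on which Solomonoff's predictor reaches the top of the possible range of predictabilities, while no computable predictor, in any order of play, exceeds the bottom.

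## 1 Introduction

Whether randomness can be tested by a strategy that one can actually execute is among the oldest questions of algorithmic information theory. Schnorr [19] characterized Martin-Löf randomness by constructive martingales, but objected that such a martingale is only approximable from below, so that its bets need not be computable. Kolmogorov [9] and Loveland [13] had proposed computable rules that may inspect a sequence out of order. Shen′ [20] showed that their selection rules miss some nonrandom sequences. Muchnik, Semenov, and Uspensky [17] asked whether the same is true of gamblers with this freedom, and Liu and Meng [12] have recently proved that it is.

These separations are qualitative. Fortnow and Lutz [4], starting from Shen′'s theorem, asked for the quantitative relationship between prediction and gambling. They found it for polynomial-time strategies that play from left to right. In the setting that prompted the question, however, a computable strategy playing out of order is compared with a constructive martingale. The best constructive martingale wins at the exponential rate $1-\dim(S)$, where $\dim(S)$ is the constructive dimension of $S$ [14]. How much of this can a computable strategy collect?

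From left to right it may collect nothing, since there are computably random sequences of constructive dimension 0 [10]. Out of order it can collect something. Merkle, Miller, Nies, Reimann, and Stephan [16] proved that every Kolmogorov-Loveland stochastic sequence has dimension 1. Bienvenu [2] showed that a binary sequence of dimension below the entropy of $\frac12+\delta$ has a selectable subsequence of bias at least $\delta$. Durand and Vereshchagin [3] obtained related results for finite strings. All these results concern a selected subsequence, which may be a small part of the whole, so they do not determine the rate of gain.

We show that a computable gambler can collect everything. Section 4 defines the Kolmogorov-Loveland dimension $\dim_{\rm KL}(S)$ by total computable gamblers, crediting a prefix with the capital that it guarantees regardless of the later symbols. For left-to-right gamblers this gives the usual definition of dimension. Our main theorem is that

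$$\dim_{\rm KL}(S)=\dim(S)$$

for every sequence $S$. Constructive dimension is thus free of Schnorr's objection, and the separation of Liu and Meng cannot be made exponential. The theorem also shows that the Kolmogorov-Loveland dimension of a real number is independent of the base, whereas Kolmogorov-Loveland randomness is not [8].

To state the consequences for prediction, let the alphabet have $k$ symbols. Following [4], put

$$\mathcal H_k(\alpha)=\alpha\log_k\frac1\alpha+(1-\alpha)\log_k\frac{k-1}{1-\alpha},$$

and let $\overline{\mathcal I_k}$ be the piecewise linear function through the points $(1/j,\log_k j)$, $1\le j\le k$. We prove that the Kolmogorov-Loveland predictability satisfies

$$\overline{\mathcal I_k}({\rm pred}_{\rm KL}(S))\le\dim(S)\le\mathcal H_k({\rm pred}_{\rm KL}(S)),$$

and that every pair of values allowed by these bounds occurs. For example, on a binary sequence of constructive dimension $s$, computable predictors come arbitrarily close to guessing a fraction $1-s/2$ of *all* the bits of infinitely many prefixes.

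One might now expect computable prediction to be as strong as constructive prediction. Our last theorem refutes this. For each $0<p<\frac12$ there is a binary sequence of dimension $\mathcal H_2(p)$ on which Solomonoff's predictor has success rate at least $1-p$, while the Kolmogorov-Loveland predictability is only $1-\mathcal H_2(p)/2$. These are the two ends of the range above. For $p=\frac15$ they are 80% and less than 64%.

Several ingredients come from earlier work. Using the time needed to compress one part of a sequence as a clock for another part is an idea of [17,16], also used in [2]. We combine it with a greedy ordering, akin to the conditioning used in correlation rounding [18], so that almost nothing is lost and the gambler's advice does not grow with the length. The conversion of bets into guesses is from [4]. The last theorem uses a random tree code (see [5]). It also fixes a time bound by approximate counting and then chooses a mask by averaging, as is done for parity constraints in [12].

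## 2 Preliminaries

The alphabet is $\Sigma=\{0,\dots,k-1\}$ with $k\ge2$, and logarithms have base $k$. Positions are numbered from 0. We write $w\sqsubseteq S$ when $w$ is a prefix of $S$.

Let $K(u|v)$ be prefix Kolmogorov complexity, measured in bits and divided by $\log_2k$, so that $\sum_u k^{-K(u|v)}\le1$. Its computable approximation $K_t(u|v)$ uses only programs that halt within $t$ steps. We use symmetry of information [11] in the form

$$K(u,v)=K(v)+K(u|v)\pm O(\log(|u|+|v|)).$$

The constructive dimension and constructive strong dimension of $S$ satisfy [15,1]

$$\dim(S)=\liminf_{n\to\infty}\frac{K(S[0..n-1])}n,\qquad {\rm Dim}(S)=\limsup_{n\to\infty}\frac{K(S[0..n-1])}n.$$

The constructive dimension of a set is the supremum of the dimensions of its elements [14].

Describing a string by its length and its index in an enumeration gives the following.

**Observation 2.1** *If a computably enumerable set has at most $n^2k^{sn}$ members of each length $n\ge1$, then its members satisfy $K(w)\le s|w|+O(\log|w|)$.*

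We use the inequalities of Hoeffding, Azuma, and Pinsker in their standard forms. We also use Ville's inequality: a nonnegative martingale that starts at 1 reaches $c$ with probability at most $1/c$.

## 3 Prediction

A *history* is a finite list of pairs (position, symbol) with distinct positions.

**Definition** A *predictor* is a total computable function that assigns to each history a position not occurring in it and a guess in $\Sigma$.

In each move on a sequence $S$, the predictor names a position $i$ and a guess, and then $(i,S[i])$ is appended to the history. Some care is needed in scoring a prefix, because the predictor may look beyond it.

**Example 3.1** Let $S[2^i]=S[i]$ for all $i$, and choose the other symbols at random. Then $\dim(S)=1$ almost surely. Yet a predictor that reads position $2^i$ before position $i$ is right at every $i$ that is not a power of 2.

We therefore give a prefix only the credit that is due to the prefix itself.

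**Definition** Let $\pi$ be a predictor.

(1) A string $w$ *secures $m$ correct guesses* for $\pi$ if, on every sequence extending $w$, the predictor correctly guesses at least $m$ of the first $|w|$ positions. Let $\pi^+(w)$ be the largest such $m$ divided by $|w|$.

(2) The *success rate* of $\pi$ on $S$ is $\pi^+(S)=\limsup_n\pi^+(S[0..n-1])$.

(3) The *Kolmogorov-Loveland predictability* of $S$ is ${\rm pred}_{\rm KL}(S)=\sup_\pi\pi^+(S)$.

For a left-to-right predictor this is the success rate of [4]. The $k$ constant predictors show that ${\rm pred}_{\rm KL}(S)\ge1/k$.

**Lemma 3.2** *Let $\pi$ be a predictor and let $\beta\in(1/k,1)$ be rational. Every $w$ with $\pi^+(w)\ge\beta$ satisfies $K(w)\le\mathcal H_k(\beta)|w|+O(\log|w|)$.*

**Proof.** By compactness, whatever $w$ secures is obtained within a number of moves that does not depend on the extension. Hence the set of such $w$ is computably enumerable.

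For $w\in\Sigma^n$, run $\pi$ on $w0^\infty$. List, in order of play, the differences modulo $k$ between symbol and guess at positions below $n$. Then append the symbols of $w$ that are never read. This map from $\Sigma^n$ to $\Sigma^n$ is injective, because two plays agree until they read a position where the strings differ.

If $\pi^+(w)\ge\beta$, the image of $w$ has at least $\beta n$ zeros. Give 0 probability $\beta$ and each other symbol probability $(1-\beta)/(k-1)$. Every such image then has probability at least $k^{-n\mathcal H_k(\beta)}$, so there are at most $k^{n\mathcal H_k(\beta)}$ of them. Apply Observation 2.1. □

A *string predictor* plays on a finite string. It is given the length of the string, reads only positions of the string, and is allowed to be partial computable. Its play ends if it fails to produce a legal move. Partial strategies can be assembled into a total one as follows.

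**Construction 3.3** Let $J$ be a decidable set of positive integers. Suppose that from $j\in J$ we can compute a finite set $W_j$ of positions and a string predictor $G_j$. Suppose also that the $W_j$ are disjoint and contain no power of 2. Fix a computable sequence $j(1),j(2),\dots$ in which every positive integer occurs infinitely often.

At move $t$, if $j=j(t)\in J$, run $G_j$ for $t$ steps on the part of the history lying in $W_j$, regarding the contents of $W_j$ as a string. If a legal move results, make it. In all other cases read the least unread power of 2, guessing 0.

The resulting predictor is total. On every sequence it eventually makes all the moves that each $G_j$ makes on the contents of $W_j$.

Finally we recall constructive prediction, for $k=2$. Let $\mathbf M$ be a universal lower semicomputable continuous semimeasure [11], so that $2^{|w|}\mathbf M(w)$ is an optimal constructive supermartingale. *Solomonoff's predictor* $\pi_{\mathbf M}$ plays from left to right and, after $w$, guesses the least $a$ maximizing $\mathbf M(wa)$. It is not computable, but its success rate is defined as above. The next lemma is standard [21,7].

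**Lemma 3.4** *Fix a string $v$. Let $x$ be drawn from a rational probability measure $\mu$ on $\{0,1\}^n$ with $K(\mu)=O(\log n)$, and let $m\le n$. When $\pi_{\mathbf M}$ plays on $vx$, its expected number of errors on the first $m$ bits of $x$ exceeds that of any left-to-right rule by at most $o(n)$.*

**Proof.** Put $Q(a|u)=\mathbf M(vua)/(\mathbf M(vu0)+\mathbf M(vu1))$. The product of these conditional probabilities along $u$ is at least $\mathbf M(vu)\ge n^{-O(1)}\mu(u)$, by universality. Hence the expected relative entropies between $\mu(\cdot|u)$ and $Q(\cdot|u)$ sum to $O(\log n)$ over the $m$ steps. By Pinsker's inequality and Cauchy-Schwarz, the expected values of $|\mu(1|u)-Q(1|u)|$ sum to $O(\sqrt{n\log n})$. The excess error probability after $u$ is at most $2|\mu(1|u)-Q(1|u)|$. □

## 4 Dimension

**Definition** A *gambler* is a total computable function that assigns to each history a new position $i$ and a rational probability measure $p$ on $\Sigma$. Its capital starts at 1, and this move multiplies it by $k\,p(S[i])$.

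These are the usual Kolmogorov-Loveland betting strategies. *String gamblers* are defined like string predictors. A *randomized gambler* is an oracle machine that computes a gambler from every oracle, the oracle being chosen by fair coin tosses.

**Definition** Let $G$ be a gambler.

(1) A string $w$ *secures capital $c$* for $G$ if, on every sequence extending $w$, the capital of $G$ is at least $c$ at some time.

(2) $G$ *$s$-succeeds* on $S$ if infinitely many prefixes $w\sqsubseteq S$ secure capital $k^{(1-s)|w|}$.

(3) The *Kolmogorov-Loveland dimension* $\dim_{\rm KL}(S)$ is the infimum of all $s\ge0$ such that some gambler $s$-succeeds on $S$.

For a left-to-right gambler, $w$ secures exactly the largest capital reached along $w$. Restricting to such gamblers therefore gives ordinary computable dimension.

**Theorem 4.1 (Main Theorem)** *For every $S\in\Sigma^\infty$,*
$$\dim_{\rm KL}(S)=\dim(S).$$
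*Moreover, there is one randomized gambler that, for every $S$ and every $s>\dim(S)$, $s$-succeeds on $S$ with probability 1. For $s<\dim(S)$, every randomized gambler $s$-succeeds on $S$ with probability 0.*

We begin with finite strings. A gambler would like to bet on the list of all blocks of low complexity, but it cannot tell when enough of that list has been enumerated. It will give up a few blocks in order to find out.

**Construction 4.2** Fix $r\ge2$. Divide $x\in\Sigma^n$ into $r^2$ blocks $x_1,\dots,x_{r^2}$ of length $\ell=\lfloor n/r^2\rfloor$, with fewer than $r^2$ symbols left over. For a set $A$ of block indices, let $x_A$ be $x$ with everything outside those blocks replaced by blanks.

A *plan* consists of a partition of the block indices into groups $B_0,\dots,B_{r-1}$ of size $r$, a distinguished *clock* in each group, and integers $c_0,\dots,c_{r-1}\in\{0,\dots,r+1\}$. Put $\theta_q=c_q\ell/r$ and $C_q=B_0\cup\dots\cup B_{q-1}$. The string gambler of the plan does the following for $q=0,\dots,r-1$.

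(1) It reads the clock block $y$ of $B_q$, betting uniformly.

(2) It searches for the least $t$ with $K_t(y|x_{C_q})\le\theta_q$, and forms the list
$$L_q=\{u\in\Sigma^\ell: K_t(u|x_{C_q})\le\theta_q\}.$$

(3) It reads each other block of $B_q$, betting the conditional probabilities of the uniform measure on $L_q$. If the block turns out not to be in $L_q$, the play ends.

At the end it reads the leftover symbols, betting uniformly.

Let $\mathcal T_r$ be the set of these string gamblers. It is finite and does not depend on $n$, which is what will allow us to pass to infinite sequences.

**Lemma 4.3** *For all sufficiently large $n$ and all $x\in\Sigma^n$, some member of $\mathcal T_r$ reads all of $x$ and ends with capital at least $k^{\,n-K(x)-4n/r}$.*

**Proof.** Constants may depend on $r$. Order the blocks greedily, hardest first. That is, having chosen $A_{j-1}=\{i_1,\dots,i_{j-1}\}$, let $i_j\notin A_{j-1}$ maximize $K(x_{i_j}|x_{A_{j-1}})$, and call the maximum $\Delta_j$. For $j<j'$ we have

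$$\Delta_{j'}\le K(x_{i_{j'}}|x_{A_{j-1}})+O(1)\le\Delta_j+O(1).\tag{4.1}$$

Applying symmetry of information $r^2$ times gives

$$\sum_j\Delta_j\le K(x)+O(\log n).\tag{4.2}$$

Let $B_q=\{i_{qr+1},\dots,i_{qr+r}\}$ and $c_q=\lceil r\Delta_{qr+1}/\ell\rceil$. Since $\Delta_j\le\ell+O(\log n)$, we have $c_q\le r+1$ for large $n$. By the greedy choice, every $i\in B_q$ satisfies
$$K(x_i|x_{C_q})\le\Delta_{qr+1}\le\theta_q.$$
So each $i\in B_q$ has a least time $t$ with $K_t(x_i|x_{C_q})\le\theta_q$. Take as the clock an index for which this time is largest.

With this plan every search halts, and every block of $B_q$ belongs to $L_q$. Since $|L_q|\le k^{\theta_q}$, each block of $B_q$ other than the clock multiplies the capital by at least $k^{\ell-\theta_q}$. The logarithm of the final capital is therefore at least

$$\sum_q(r-1)(\ell-\theta_q)\ \ge\ r^2\ell-2r\ell-\sum_q r\Delta_{qr+1}.$$

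The term $q=0$ of the last sum is at most $r\ell+O(\log n)$. By (4.1), each later term is at most the sum of the $\Delta_j$ over the preceding group, plus $O(1)$. By (4.2), the logarithm of the capital is at least $n-K(x)-3n/r-O(\log n)$. □

The wrong plans may search forever, and the compressible prefixes of a sequence may be very sparse. We therefore play at many lengths at once.

**Construction 4.4** Apply Construction 3.3 to string gamblers $G_j$, betting uniformly on the powers of 2. If $d_j$ denotes the current capital of the copy of $G_j$, bet so that the total capital is

$$\prod_{j\in J}\left(1-4^{-j}+4^{-j}d_j\right).$$

At any time all but finitely many factors equal 1. Each factor is positive. A move changes at most one factor and preserves its average over the $k$ possible symbols. So this defines a gambler. Its capital is always at least $\frac23 4^{-j}d_j$, for every $j\in J$.

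**Theorem 4.5** *For every $r\ge2$ there is a finite set of gamblers such that every sufficiently long string $w$ secures capital $k^{\,|w|-K(w)-8|w|/r}$ for one of them.*

**Proof.** For $j>r$ and $1\le c\le r$, let $W(j,r,c)$ be the set of integers in $[2^{j-r},c2^j/r)$ that are not powers of 2. For each residue $a$ modulo $r$, each $c$, and each $G\in\mathcal T_r$, apply Construction 4.4 with
$$J=\{j>r:j\equiv a \bmod r\},\qquad W_j=W(j,r,c),\qquad G_j=G.$$
This gives finitely many gamblers.

Let $|w|=n$. Choose $j$ with $2^{j-1}<n\le2^j$, and put $c=\lfloor rn/2^j\rfloor$. Then $W=W(j,r,c)$ lies in $[0,n)$, and
$$n-|W|\le 2^{j-r}+2^j/r+O(\log n)\le3n/r+O(\log n).$$
The restriction $x$ of $w$ to $W$ has $K(x)\le K(w)+O(1)$. By Lemma 4.3, some $G\in\mathcal T_r$ ends on $x$ with capital at least $k^{\,n-K(w)-7n/r-O(\log n)}$. The play of this copy depends only on $w$, and $4^{-j}\ge1/(4n^2)$. Hence $w$ secures the stated capital for the corresponding gambler. □

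In this proof the sets $W_{j'}$ with $j'>j$ lie beyond $w$. Thus the bets placed on the first $n$ positions depend only on those positions, and these bets alone produce the stated gain. The gain does not rely on our convention about securing.

**Proof of Theorem 4.1.** Let $s>\dim(S)$. For some $r$, infinitely many prefixes $w\sqsubseteq S$ satisfy $K(w)\le(s-8/r)|w|$. Call these prefixes *good*. One of the finitely many gamblers of Theorem 4.5 serves infinitely many good prefixes, so it $s$-succeeds on $S$. Thus $\dim_{\rm KL}(S)\le\dim(S)$.

For the randomized gambler, effectively number from 0 all triples $(r,c,G)$ with $r\ge2$, $1\le c\le r$, and $G$ a program for a string gambler. Independently for each $j\ge1$, do two things. First, *mark* $j$ with probability $\frac12$. Second, toss $j$ coins, and let $(r_j,c_j,G_j)$ be the triple whose number is the length of the initial run of heads.

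Put $j$ in $J$ if $j>r_j$, both $j$ and $j-r_j$ are marked, and no integer between them is marked. The sets $W(j,r_j,c_j)$ for $j\in J$ are disjoint, so Construction 4.4 applies for every outcome of the coins.

With $S,s,r$ as before, each long good prefix determines an index $j$ and a triple $(r,c,G)$ as in the proof of Theorem 4.5. It secures the required capital whenever $j\in J$ and this triple is chosen at $j$. Only finitely many triples arise, so for large $j$ the probability of this event is bounded below by a positive constant. The events for indices more than $r$ apart are independent. Almost surely, infinitely many of them occur.

For the converse, take any randomized gambler and a rational $s$. Let $q(w)$ be the probability that $w$ secures capital $k^{(1-s)|w|}$. By compactness, $q$ is lower semicomputable. For each outcome of the coins, Ville's inequality for the uniform measure shows that at most $k^{sn}$ strings of length $n$ secure this capital. Hence
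$$\sum_{|w|=n}q(w)\le k^{sn}.$$
So Observation 2.1 applies to the set of nonempty $w$ with $q(w)>|w|^{-2}$. If the gambler $s$-succeeds on $S$ with positive probability, the Borel-Cantelli lemma puts infinitely many prefixes of $S$ in this set, and $\dim(S)\le s$. Since success is monotone in $s$, rational $s$ suffice. Deterministic gamblers are a special case, so $\dim(S)\le\dim_{\rm KL}(S)$. □

The same arguments characterize the dimension of sets and strong dimension.

**Corollary 4.6** *(1) The constructive dimension of a set $X$ is the infimum of all $s\ge0$ such that, for each $S\in X$, the randomized gambler of Theorem 4.1 almost surely $s$-succeeds on $S$.*

*(2) ${\rm Dim}(S)$ is the infimum of all $s$ for which there is a finite set of gamblers such that every sufficiently long $w\sqsubseteq S$ secures capital $k^{(1-s)|w|}$ for one of them.*

**Proof.** Part (1) is immediate from Theorem 4.1. Part (2) follows from Theorem 4.5 and from the last paragraph of the preceding proof, applied to each member of the finite set. □

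## 5 Prediction versus Dimension

We can now compare computable prediction with constructive gambling. As in [4], let $R_k$ be the set of pairs $(\alpha,\beta)$ with $1/k\le\alpha\le1$ and $\overline{\mathcal I_k}(\alpha)\le\beta\le\mathcal H_k(\alpha)$.

**Theorem 5.1** $\{({\rm pred}_{\rm KL}(S),\dim(S)):S\in\Sigma^\infty\}=R_k$.

**Proof.** The bound $\dim(S)\le\mathcal H_k({\rm pred}_{\rm KL}(S))$ is trivial if the predictability is $1/k$. Otherwise it follows from Lemma 3.2 by letting the rational there increase to ${\rm pred}_{\rm KL}(S)$.

For the other bound, choose $1\le i<k$ with $\log i\le\dim(S)\le\log(i+1)$. Let $f$ be the decreasing affine function that agrees with $k^{-s}$ at these two endpoints. It suffices to prove that ${\rm pred}_{\rm KL}(S)\ge f(\dim(S))$.

Fortnow and Lutz [4] observed that every probability measure $p$ on $\Sigma$ satisfies

$$\sum_{a}\max\{0,f(-\log p(a))\}\le1.$$

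Indeed, if $j\ge1$ terms are positive, concavity of the logarithm bounds the sum by $jf(\log j)$, and convexity of $k^{-s}$ gives $f(\log j)\le1/j$. Consequently, from a rational $p$ we can compute natural numbers $m_a$ with sum $r$ such that
$$m_a/r\ge f(-\log p(a))-2/r\qquad\text{for all }a.$$

Replace each member of $\mathcal T_r$ by $r$ string predictors that read the same positions, with $m_a$ of them guessing $a$ whenever the gambler bets $p$. Take the gambler that Lemma 4.3 provides for $x$. The values $-\log p(a)$ at the symbols it reads sum to at most $K(x)+4|x|/r$. Since $f$ is affine, one of its $r$ predictors is right on a fraction at least
$$f\big(K(x)/|x|+4/r\big)-2/r$$
of $x$.

Assemble these predictors by Construction 3.3, using the sets $W(j,r,c)$ as in Theorem 4.5. We obtain finitely many predictors such that every long $w$ satisfies
$$\pi^+(w)\ge f(K(w)/|w|)-O(1/r)$$
for one of them, where the implied constant depends only on $k$. Apply this to prefixes of $S$ along which $K(w)/|w|\to\dim(S)$. One predictor serves infinitely many of them. Letting $r\to\infty$ proves the bound.

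It remains to realize a given $(\alpha,\beta)\in R_k$. Write $H_k$ for entropy to the base $k$. The point $(\alpha,\mathcal H_k(\alpha))$ has the form $(\max p,H_k(p))$. The point $(\alpha,\overline{\mathcal I_k}(\alpha))$ is a convex combination of two points of that form, given by uniform measures on subsets of $\Sigma$. Hence
$$(\alpha,\beta)=\sum_{c=1}^3\omega_c\,(\max p_c,H_k(p_c))$$
for suitable measures $p_c$ and convex weights $\omega_c$. Divide $[0,1)$ into intervals of lengths $\omega_c$. Draw the symbols of $S$ independently, using $p_c$ at position $i$ when the fractional part of $i\sqrt2$ lies in the $c$th interval. Call the resulting measure $\mu$.

By equidistribution and the strong law, $-\frac1n\log\mu(S[0..n-1])\to\beta$ almost surely. Since $\sum_wk^{-K(w)}\le1$, the Borel-Cantelli lemma gives $K(w)\ge-\log\mu(w)-2\log|w|$ for all long prefixes $w$, almost surely. So $\dim(S)\ge\beta$. Rational approximations of the $p_c$ and of the intervals give computable left-to-right codes and predictors, which show that almost surely $\dim(S)\le\beta$ and ${\rm pred}_{\rm KL}(S)\ge\alpha$.

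Finally, whatever has been read before, a guess at a position of type $c$ is right with probability at most $\max p_c$. Apply Azuma's inequality to the at most $n$ moves that read positions below $n$. For each $\epsilon>0$, the probability that a given predictor gets more than $(\alpha+\epsilon)n$ of them right is exponentially small. There are countably many predictors, so ${\rm pred}_{\rm KL}(S)\le\alpha$ almost surely. □

## 6 Computable versus Constructive Prediction

In this section $k=2$, $0<p<\frac12$, and $s=\mathcal H_2(p)$. By Theorem 5.1, the predictabilities of sequences of dimension $s$ fill the interval $[1-s/2,\,1-p]$.

**Theorem 6.1** *There is a sequence $S$ such that*
$$\dim(S)=s,\qquad \pi_{\mathbf M}^+(S)\ge1-p,\qquad {\rm pred}_{\rm KL}(S)=1-s/2.$$

The main work is a statement about finite strings, in which securing plays no part.

**Theorem 6.2** *Let $\mathcal P$ be a nonempty finite set of string predictors and let $R\ge8$ be an integer. For infinitely many multiples $n$ of $R^3$ there is a rational probability measure $\mu$ on $\{0,1\}^n$ with $K(\mu)=O(\log n)$ that has the following properties. Here $x$ is drawn from $\mu$, $n_1=n/R^2$, and $n_2=n/R$.*

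*(1) The first $n_1$ bits of $x$ are uniformly distributed, and so are the last $n-n_2$.*

*(2) The prefix $x[0..n_2-1]$ always has complexity at most $(s+2/R)n_2$. A left-to-right rule, not depending on $x$, always makes at most $(p+2/R)n_2$ errors on it.*

*(3) With probability at least $1-R^{-3}$, every member of $\mathcal P$ makes at most $(1-s/2)m+n/R^3$ correct guesses, where $m$ is its number of moves on $x$.*

The idea is to hide sparse noise under masks that take very long to compute, and to scramble each bit by all the earlier ones. A predictor that stops inside a segment to wait for its mask can be made to wait forever. A predictor that instead reads far enough ahead must make about $sn$ guesses that are no better than coin tosses.

Put $N=|\mathcal P|$, $\epsilon=R^{-3}$, and $\theta=\epsilon^2/4$. Fix a multiple $g$ of $R^3$ with $g\ge4NR^2/\theta$. Let $n=L^2$, where $L$ is a large multiple of $g$. Asymptotic notation refers to $L\to\infty$. Put
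$$\lambda=\lceil n^{3/4}\rceil,\qquad\sigma=\lfloor sn\rfloor/n,\qquad t_j=jn/g.$$
For $1\le j\le g$, *segment $j$* is the set of positions $[t_{j-1},t_j)$.

The *noise* $e\in\{0,1\}^n$ consists of $L$ independent pieces of length $L$, each uniform among the strings with $\lfloor pL\rfloor$ ones. Given a function $F:\{0,1\}^{<n}\to\{0,1\}$ and a *mask* $z\in\{0,1\}^n$, let $\mu_z$ be the law of the string $x$ defined by

$$x[i]=F(x[0..i-1])\oplus z[i]\oplus e[i].$$

The map from $e$ to $x$ is a bijection on prefixes of each length, and $\log\binom L{\lfloor pL\rfloor}=sL\pm O(\log L)$. Hence every prefix $u$ of positive probability satisfies

$$\mu_z(u)=2^{-\sigma|u|\pm O(L\log L)}=2^{-\sigma|u|\pm o(\lambda)}.\tag{6.1}$$

For a partial assignment $\rho$, let $\mu_z(\rho)$ be the probability that $x$ agrees with $\rho$.

**Lemma 6.3** *The function $F$ can be chosen so that the following holds for every mask $z$, every $i<n$, and every partial assignment $\rho$ to positions below $i$. If $\mu_z(\rho)\ge n^6\max_{|u|=i}\mu_z(u)$, then*
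$$\left|\mu_z(x[i]=1\mid\rho)-\tfrac12\right|\le n^{-2}.$$

**Proof.** Suppose $F$ is defined on strings shorter than $i$. This determines the weights $w_u=\mu_z(u\mid\rho)\le n^{-6}$ for $|u|=i$. Choose the values $F(u)$ for $|u|=i$ by independent fair coins. Then $\mu_z(x[i]=1\mid\rho)$ is a sum of independent terms, and the term for $u$ lies in $[0,w_u]$ and has mean $w_u/2$. Since $\sum w_u^2\le n^{-6}$, Hoeffding's inequality bounds the probability of failure by $2\exp(-2n^2)$. There are at most $6^n$ pairs $(z,\rho)$, so some choice works for all of them. □

Fix the first such $F$ found by exhaustive search.

We next measure how far into the string a predictor can see. For a set $A$ of positions and $0\le i\le n$, put

$$Z_A(i)=|A\cap[0,i)|-\sigma i,\qquad Z_A^*=\max_iZ_A(i).$$

The *frontier* of $A$ is the largest $f$ with $Z_A(f)\ge Z_A^*-\lambda$. The *rank* of $A$ is the $j$ with $t_{j-1}<f\le t_j$. For large $n$ the empty set has rank 1.

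The frontier never decreases when a new position $a$ is added, since this raises $Z_A(i)$ by 1 exactly for $i>a$. If $a<f$, or if the maximum is unchanged, then $f$ still qualifies. Otherwise the new maximum is attained beyond $a$, and $a\ge f$.

The rank of a play at a given moment is the rank of the set of positions read so far. For a string predictor, let $\tau_j$ be the initial part of its play that consists of the moves begun at rank at most $j$. The next lemma says that $\tau_j$ cannot detect the structure beyond segment $j$.

**Lemma 6.4** *Let $1\le j\le g$. Let $x$ have law $\mu_z$, and let $x'$ be obtained by replacing all bits from position $t_j$ on by fresh fair bits. The laws of $\tau_j$ on $x$ and on $x'$ differ by $o(1)$ in total variation, uniformly in $z$.*

**Proof.** We may assume $j<g$. Write $t=t_j$. A possible outcome of $\tau_j$ gives a partial assignment $\rho$ with some domain $A$, and the outcome occurs exactly when the input agrees with $\rho$. Let $\rho_i$ be the restriction of $\rho$ to positions below $i$.

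The rank is at most $j$ before the last move, if there is one. That move changes $Z$ by at most 1, and consecutive values of $Z$ differ by at most 1. Hence

$$Z_A(i)\le Z_A^*-\lambda+2\qquad(t\le i\le n).\tag{6.2}$$

In particular, the maximum is attained at some $i^*<t$.

We claim that with probability $1-o(1)$ the outcome on $x'$ satisfies

$$\mu_z(\rho_t)\ge2^{\,Z_A^*-|A\cap[0,t)|-\lambda/2}.\tag{6.3}$$

Fix $i\le t$ and $b\le n$. Condition on $u=x'[0..i-1]$ and on the bits of $x'$ from position $t$ on. At most $2^b$ of the outcomes that remain possible have exactly $b$ moves in $[i,t)$, and each has conditional probability $\mu_z(\rho_t\mid u)$. So the probability of obtaining such an outcome with $\mu_z(\rho_t\mid u)<2^{-b}n^{-3}$ is at most $n^{-3}$.

Take a union bound over $i$ and $b$, and then use $i=i^*$ and $b=|A\cap[i^*,t)|$. By (6.1), with probability $1-o(1)$,
$$\mu_z(\rho_t)\ge\mu_z(u)\,2^{-b}n^{-3}\ge2^{-\sigma i^*-b-o(\lambda)}.$$
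Since $-\sigma i^*-b=Z_A^*-|A\cap[0,t)|$, this proves the claim.

For an outcome satisfying (6.3), we show by induction on $i\ge t$ that

$$\mu_z(\rho_i)\ge\mu_z(\rho_t)\left(\tfrac12-n^{-2}\right)^{|A\cap[t,i)|}.\tag{6.4}$$

If (6.4) holds for $i<n$, then (6.3) and (6.2) give
$$\mu_z(\rho_i)\ge\tfrac12\,2^{\,Z_A^*-Z_A(i)-\sigma i-\lambda/2}\ge2^{-\sigma i+\lambda/2-3}.$$
By (6.1), Lemma 6.3 applies to $\rho_i$. This gives (6.4) for $i+1$ when $i\in A$, and there is nothing to prove when $i\notin A$.

The probability of $\rho$ on $x'$ is $\mu_z(\rho_t)2^{-|A\cap[t,n)|}$. By (6.4) with $i=n$, its probability on $x$ is at least $1-2/n$ times as large. Together with the claim, this proves the lemma. □

We now choose the masks. The *time* of a move is the total number of computation steps that the predictor uses for that move and all earlier ones. It is determined by the history.

**Construction 6.5** We define measures $P_0,\dots,P_g$ on $\{0,1\}^n$. Each segment will be declared *active*, and given a fixed mask, or *passive*. Under $P_j$, the active segments among the first $j$ have their fixed masks, and all other mask bits are fair and independent of each other and of the noise. Thus under $P_j$ the bits from position $t_j$ on are uniform and independent of the earlier bits.

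Given $P_{j-1}$, let $\Phi(T)$ be the expected total number of moves made by the members of $\mathcal P$ by time $T$. Let $a_j$ be the largest integer with $a_j/n<\lim_T\Phi(T)$, and let $T_j$ be the least $T$ with $\Phi(T)>a_j/n$. Then

$$P_{j-1}(\text{some member moves after time }T_j)\le1/n.\tag{6.5}$$

Say that a member *stalls at $j$* if its rank at time $T_j$ is exactly $j$. Say that it is *lucky at $j$* if, among the moves of $\tau_j$ made in segment $j$ by time $T_j$, the number of correct guesses exceeds half the number of these moves by more than $\lambda$. Both events are determined by $\tau_j$. By Azuma's inequality, being lucky at $j$ has probability $o(1)$ under $P_{j-1}$.

There are three cases.

(1) If segment $j$ lies outside $[n_1,n_2)$, it is passive.

(2) If it lies inside, and the expected number of members that stall at $j$ under $P_{j-1}$ exceeds $\theta$, it is passive. We call it *cancelled*.

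(3) Otherwise it is active. Give it the first mask that minimizes the expected number of members that stall or are lucky at $j$. Since $P_{j-1}$ is the average over all choices of this mask, the minimum is at most $\theta+o(1)$.

Finally put $\mu=P_g$.

**Proof of Theorem 6.2.** Construction 6.5 is effective given $n$, $\lfloor pL\rfloor$, $\sigma$, and $a_1,\dots,a_g$. These take $O(\log n)$ bits, so $K(\mu)=O(\log n)$. Property (1) is clear. Averaging Lemma 6.4 over the masks gives the following transfer principle:

$$|\mu(E)-P_j(E)|=o(1)\quad\text{for every event }E\text{ determined by one member's }\tau_j.\tag{6.6}$$

We first show that few segments are cancelled. If $j$ is cancelled, then $P_j=P_{j-1}$. By (6.5), the expected number of members whose entire play ends at rank $j$ is at least $\theta-o(1)$ under $P_j$. By (6.6) the same holds under $\mu$. A play ends at only one rank, so at most $2N/\theta$ segments are cancelled.

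It follows that passive segments occupy at most $n_1+n/(2R^2)=3n_2/(2R)$ of the first $n_2$ positions. We can describe $x[0..n_2-1]$ by giving the construction, the passive segments literally, and an index for each piece of noise in the active segments. This gives the complexity bound in (2). On active segments, the guess $F(x[0..i-1])\oplus z[i]$ is wrong exactly when $e[i]=1$. This gives the error bound in (2).

For (3), call a move in segment $j$ *early* if it belongs to $\tau_j$, and *late* otherwise. We bound the number of late moves, and then the success of the early ones.

Consider the consecutive moves of a play that begin at rank $j$, and let $f>t_{j-1}$ be the frontier before the first of them. Each late move among them reads a position below $t_{j-1}$, and so raises $Z(f)$ by 1. Initially $Z(f)\ge Z^*-\lambda$. So over these moves $Z^*$ grows by at least the number of late ones, minus $\lambda$. Now $Z^*$ starts at 0. After $m$ moves it is at most $(1-\sigma)m$, because $|A\cap[0,i)|\le\min\{i,m\}$. Summing over $j$, we find that

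$$\text{a play with }m\text{ moves has at most }(1-\sigma)m+g\lambda\text{ late moves.}\tag{6.7}$$

Call segment $j$ *bad* for a member if its correct early guesses there exceed half its early moves there by more than $\lambda$. If $j$ is passive, this has probability $o(1)$ under $P_j$ by Azuma's inequality, and hence under $\mu$ by (6.6).

Let $j$ be active, so that $j\ge2$. By (6.5), and (6.6) applied to $j-1$, the $\mu$-probability that $\tau_{j-1}$ contains a move after time $T_j$ is $o(1)$. Exclude this event, and suppose that the member does not stall at $j$. If its rank at time $T_j$ exceeds $j$, then $\tau_j$ is already complete. If its rank is less than $j$, then it never moves again, since its next move would belong to $\tau_{j-1}$. In both cases all of $\tau_j$ is played by time $T_j$. So $j$ is bad only if the member is lucky at $j$.

By the choice of masks and (6.6), the expected number of bad pairs (member, segment) is therefore at most $g\theta+o(1)$. By Markov's inequality, with probability at least $1-\epsilon$ there are at most $\epsilon g/2$ bad pairs. In that case a member with $m$ moves, $m'$ of them late, makes at most
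$$\frac{m-m'}2+m'+g\lambda+\frac{\epsilon n}2$$
correct guesses. By (6.7), this is at most $(1-s/2)m+\epsilon n$ for large $n$. □

**Proof of Theorem 6.1.** List all predictors as $\pi_1,\pi_2,\dots$; the list need not be effective. We construct prefixes $v_8\sqsubseteq v_9\sqsubseteq\cdots$ of $S$ such that

$$|v_R|\ge R^2\quad\text{and}\quad K(v_R)\ge(1-2/R)|v_R|.\tag{6.8}$$

Let $v_8$ be any long incompressible string.

Given $v=v_R$, form a set $\mathcal P$ as follows. For each $i\le R$ and $1\le c\le R^3$, include the string predictor that, on $x\in\{0,1\}^n$, simulates $\pi_i$ on
$$v\;x[0..h-1]\;0^\infty,\qquad h=\lfloor cn/R^3\rfloor,$$
and makes the simulated moves that fall in $x[0..h-1]$. Apply Theorem 6.2 with $n\ge R^3|v|$ very large, and draw $x$ from $\mu$. Consider four conditions.

(a) The event in Theorem 6.2(3) occurs.

(b) On $vx$, the predictor $\pi_{\mathbf M}$ errs on at most $(p+3/R)n_2$ of the first $n_2$ bits of $x$.

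(c) Every prefix $u$ of $x$ with $|u|\le n_1$ has $K(u|v)\ge|u|-R$.

(d) The string $vx$ satisfies (6.8) for $R+1$.

By Theorem 6.2(2), Lemma 3.4, and Markov's inequality, (b) has probability at least $1/(Rp+3)-o(1)\ge1/R$. Condition (a) fails with probability at most $R^{-3}$. Condition (c) fails with probability at most $2^{-R}$, because the first $n_1$ bits are uniform and $\sum_u2^{-K(u|v)}\le1$. Condition (d) fails with probability $o(1)$, because the last $(1-1/R)n$ bits are uniform. So some $x$ in the support of $\mu$ satisfies all four. Put $v_{R+1}=vx$.

By Theorem 6.2(2) and (b), the prefixes $v_R\,x[0..n_2-1]$ show that $\dim(S)\le s$ and $\pi_{\mathbf M}^+(S)\ge1-p$.

Now fix $\pi_i$ and a rational $\beta\in(\frac12,1-\frac s2)$. Consider a prefix $w=v_Ru$ of $v_{R+1}$, where $R\ge i$.

If $|u|\le n_1$, then (6.8), (c), and symmetry of information give
$$K(w)\ge(1-3/R)|w|-O(\log|w|),$$
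with an absolute implied constant. By Lemma 3.2, $\pi_i^+(w)<\beta$ once $R$ is large.

If $|u|>n_1$, let $h$ be the least multiple of $n/R^3$ with $h\ge|u|$. The sequence $v_R\,x[0..h-1]\,0^\infty$ extends $w$. By (a), the number of correct guesses that $w$ secures is at most
$$|v_R|+(1-s/2)h+n/R^3\ \le\ (1-s/2)|u|+3n/R^3\ \le\ (1-s/2+3/R)|w|.$$

Thus $\pi_i^+(S)\le1-s/2$ for every $i$. With Theorem 5.1 we obtain
$$1-s/2\ \ge\ {\rm pred}_{\rm KL}(S)\ \ge\ 1-\dim(S)/2\ \ge\ 1-s/2,$$
so equality holds throughout. □

The contrast between Theorems 4.1 and 6.1 has a simple source. A computable strategy must change the order of play to learn how long to compute. By symmetry of information, reordering a bounded number of blocks hardly changes the total profit available to a gambler. The number of correct guesses obeys no such conservation law.
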